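\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{remark}
\newtheorem{rmk}[prop]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\point}{\,\cdot\,}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Ra}{\mathcal{R}}

\begin{document}

\begin{center}
{\Large \textbf{On the Statistical Cost of Coupling Mixture Labels}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
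Two Gaussian mixtures can be bridged by coupling their labels and joining the components with Gaussian Schr\"odinger bridges. We ask how the choice of the label coupling affects the number of unlabeled samples needed to learn the resulting bridge. The mixing measures are only required to have an exponential moment; there is no separation condition and no bound on the number of components. For the entropically optimal (Sinkhorn) label coupling, we prove that the minimax total variation risk with $N$ samples is $\exp\{-(c_\star+o(1))(\log N)^{1/4}\}$, and we compute $c_\star$. Its expression is the same in all dimensions $d\geq2$, where it also governs the squared $2$-Wasserstein risk, and it gains a factor $\sqrt2$ when $d=1$. The slow rate is caused by complex poles of the label transition, and polynomial rates remain impossible for bounded labels. We then optimize over all ways of coupling the labels. The best possible rate is $N^{-r_\star/2+o(1)}$, where $r_\star$ is the smallest eigenvalue of the Riccati fixed point of the component bridges. It is attained by explicit couplings that are uniformly as close as desired to the Sinkhorn coupling in relative entropy.
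\end{abstract}

\section{Introduction}

\subsection{Literature review}

The Schr\"odinger bridge between two Gaussian mixtures has no closed form in general. A common substitute is obtained by coupling the mixture labels and transporting each component separately. This idea appears in \cite{chen,delon} for optimal transport and in \cite{rapak} for Schr\"odinger bridges. Ganguly, Rapakoulias and Tsiotras \cite{ganguly} show that minimizing the entropy on the labelled space selects a Sinkhorn coupling of the labels. Huang \cite{huang} quantifies the distance from these constructions to the true Schr\"odinger bridge when the mixtures are given.

Our starting point is the article of Del Moral, Jasra and Zhao \cite{djz}. It defines the construction for general label spaces and label couplings, and it studies the effect of estimating the mixtures. For independent labels and finitely many separated components, fitted by a well initialized EM algorithm, its bound on the squared $2$-Wasserstein error is of order $(\log N/N)^{1/2}$ in fixed dimension. Once the labels are integrated out, however, the bridge is a smooth density, and one may hope to learn it even when the components cannot be told apart. Parametric rates for entropic transport between the observed distributions \cite{mena,rigollet} point in the same direction. We therefore ask: \emph{for which label couplings can the mixture bridge be learned without separation, and at what rate?} To our knowledge this question has not been considered.

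The closest statistical results concern linear functionals of one mixing measure. Rates for a fixed test function are given in \cite{butucea,pensky}; see also \cite{kang} for smooth and analytic functions in empirical Bayes problems. Kim and Sen \cite{kimsen} obtain polynomial minimax exponents for removing a part of a Gaussian noise, and this mechanism underlies our result for independent labels. The Sinkhorn coupling is nonlinear in the mixing measures. Its influence function depends on them, and so does the domain on which that function is analytic. Our main task is to find the exact balance between the width of this domain and the mass of the labels at which it is narrow. General stability estimates for entropic transport, such as \cite{eckstein}, do not give this balance. They involve a Wasserstein distance between the mixing measures, for which Gaussian deconvolution only has logarithmic rates.

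\subsection{Description of the models}

We use the Gaussian setting of \cite{djz}, with each component labelled by its mean. Let $\nu_{m,\sigma}$ be the Gaussian law with mean $m$ and covariance $\sigma$. Fix known positive definite $d\times d$ matrices $\sigma,\varsigma$ and a number $L>1$. The source and the target are
\begin{equation}\label{class}
p=\imath*\nu_{0,\sigma},\qquad q=\jmath*\nu_{0,\varsigma},
\qquad\mbox{with}\qquad
\int e^{|\sigma^{-1/2}u|}\,\imath(du)\leq L,\qquad \int e^{|\varsigma^{-1/2}v|}\,\jmath(dv)\leq L .
\end{equation}
The reference transition is $K(x,\point)=\nu_{\alpha+\beta x,\tau}$, with $\beta$ invertible and $\tau$ positive definite. Put
$$
\chi:=\tau^{-1}\beta,\qquad \psi:=\varsigma^{1/2}\chi\sigma\chi'\varsigma^{1/2},\qquad
r:=\left(\left(\psi+I/4\right)^{1/2}+I/2\right)^{-1},\qquad \kappa:=\varsigma^{1/2}r\varsigma^{1/2}.
$$
The matrix $r$ is the Riccati fixed point, and it solves $r\psi r+r=I$. By \cite{adm} (see also \cite[Section 4.1]{djz}), the Schr\"odinger bridge from $\nu_{u,\sigma}$ to $\nu_{v,\varsigma}$ is the law
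$$
\nu_{(u,v),\Sigma}\qquad\mbox{with}\qquad
\Sigma:=\begin{pmatrix}\sigma&\sigma\chi'\kappa\\ \kappa\chi\sigma&\varsigma\end{pmatrix}.
$$

A \emph{label rule} is any map $\Lambda$ that assigns to $(\imath,\jmath)$ an element of the set $\Ca(\imath,\jmath)$ of their couplings. The corresponding mixture bridge, written $p\times M$ in \cite{djz}, is
$$
B_\Lambda(\imath,\jmath):=\Lambda(\imath,\jmath)*\nu_{0,\Sigma}\in\Ca(p,q).
$$
With $\Ha$ the relative entropy, the cost of a label coupling $\gamma$ in the variational formula of \cite[Section 3.3]{djz} is
\begin{equation}\label{cost}
\Ea(\gamma):=\int\gamma(d(u,v))~\Ha\left(\nu_{(u,v),\Sigma}\,|\,\nu_{u,\sigma}\times K\right)
=\frac12\int\gamma(d(u,v))~|\tau^{-1/2}(v-\alpha-\beta u)|^2+\mbox{const}.
\end{equation}
The \emph{Sinkhorn rule} with parameter $\lambda>0$ is
\begin{equation}\label{sink}
S_\lambda(\imath,\jmath):=\argmin_{\gamma\in\Ca(\imath,\jmath)}\left\{\Ea(\gamma)+\lambda\,\Ha(\gamma\,|\,\imath\otimes\jmath)\right\}.
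\end{equation}
The choice $\lambda=1$ is that of \cite{ganguly} with a product prior on the labels.

We observe $N$ samples from $p$ and $N$ samples from $q$, all independent. The minimax risks of a rule are
$$
\Ra_N(\Lambda):=\inf_{\widehat B}\sup_{\imath,\jmath}\EE\,\Vert\widehat B-B_\Lambda(\imath,\jmath)\Vert_{\tv}
\quad\mbox{and}\quad
\Ra^{w}_N(\Lambda):=\inf_{\widehat B}\sup_{\imath,\jmath}\EE\,\Da_2(\widehat B,B_\Lambda(\imath,\jmath))^2 .
$$
Here $\Da_2$ is the $2$-Wasserstein distance, $\widehat B$ is any estimator with values in the probability measures on $\RR^{2d}$, and the supremum is over the class (\ref{class}). Neither loss requires the labels to be recovered.

\subsection{Statement of the main results}

The central result is Theorem~\ref{theo-main}. For every $\lambda>0$ and $d\geq1$ it gives
\begin{equation}\label{intro-1}
\Ra_N(S_\lambda)=\exp\left\{-(c_\star+o(1))(\log N)^{1/4}\right\}
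\quad\mbox{with}\quad
c_\star:=2\left(\frac{\pi\lambda}{(d\wedge2)\,\Vert\psi\Vert_2^{1/2}}\right)^{1/2},
\end{equation}
where $\Vert\point\Vert_2$ is the spectral norm. The same formula holds for $\Ra_N^w(S_\lambda)$ when $d\geq2$. Thus an accuracy $\epsilon$ requires $\exp\{(c_\star^{-4}+o(1))\log^4(1/\epsilon)\}$ samples. For instance, $c_\star=\sqrt{2\pi t}$ when $\sigma=\varsigma=\beta=I$, $\tau=tI$, $\lambda=1$ and $d\geq2$. On the same class the true Schr\"odinger bridge can be learned at the rate $N^{-1/2+o(1)}$ (Remark~\ref{rmk-true}), so the substitute is much harder to estimate than the object it replaces. The form of (\ref{intro-1}) depends on the tail condition, but Proposition~\ref{prop-bounded} rules out polynomial rates even for bounded labels.

The second result identifies the best rate over all rules. Theorem~\ref{theo-ricc} shows that every $\Lambda$ satisfies
\begin{equation}\label{intro-2}
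\Ra_N(\Lambda)\geq N^{-r_\star/2-o(1)}
\quad\mbox{with}\quad
r_\star:=\lambda_{\min}(r)=\frac{2}{1+\sqrt{1+4\Vert\psi\Vert_2}}.
\end{equation}
The exponent is attained by independent labels. It is also attained by each member of an explicit sequence of rules $S_{\lambda,n}$ for which $\Ha(S_{\lambda,n}|S_\lambda)\leq Cn^{-1/3}$, uniformly over the class. An arbitrarily small fixed tolerance in the problem (\ref{sink}) therefore changes the rate from (\ref{intro-1}) to the best possible one.

\subsection{Organisation of the article}

Section~\ref{sec:pre} fixes the coordinates and collects standard tools. Section~\ref{sec:stab} bounds the modulus of continuity of the bridge with Sinkhorn labels. Section~\ref{sec:rates} constructs matching examples and proves (\ref{intro-1}). General label rules are treated in Section~\ref{sec:ricc}. Two technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

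\subsection{Notation}

For a signed measure $h$ we write $h(f)=\int f\,dh$, $\Vert h\Vert_{\tv}=\sup_{|f|\leq1}|h(f)|$ and $\Fa h(\xi)=\int e^{\ii\xi'x}h(dx)$. Integrable functions are identified with measures. For a transition $J$, the measure $\imath\times J$ is $\imath(du)J(u,dv)$, and $\imath J$ is its second marginal. The canonical basis of $\RR^d$ is $(e_k)$. Constants $C$ and all asymptotic notation may depend on the model, on $(d,L,\lambda)$ and on parameters declared to be fixed. They never depend on the mixing measures.

Take a singular value decomposition $\varsigma^{1/2}\chi\sigma^{1/2}=O_2'DO_1$ and use the coordinates $O_1\sigma^{-1/2}x$ and $O_2\varsigma^{-1/2}y$, for both the states and the labels. This preserves entropies, total variation and the spectrum of $\psi$, and it changes $\Da_2$ by bounded factors. From now on we therefore assume that
$$
\sigma=\varsigma=I,\qquad \chi=\mathrm{diag}(\chi_1,\dots,\chi_d),\qquad \Vert\psi\Vert_2^{1/2}=\chi_1\geq\dots\geq\chi_d>0 .
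$$
The source and the target now play symmetric roles. Both mixing measures range over the set $\Pa_L$ of probability measures $\mu$ with $\int e^{|u|}\mu(du)\leq L$. We set
$$
A:=\chi/\lambda,\qquad a:=\chi_1/\lambda,\qquad \theta_d:=\pi/(d\wedge2),
\qquad\mbox{so that}\qquad c_\star=2\sqrt{\theta_d/a}.
$$
For $\zeta=(\xi,\eta)\in\RR^{2d}$, the Riccati equation $r^2\chi^2+r=I$ gives
\begin{equation}\label{schur}
\zeta'\Sigma\zeta=|\xi+r\chi\eta|^2+\eta'r\eta=|\eta+r\chi\xi|^2+\xi'r\xi\geq r_\star\,(|\xi|\vee|\eta|)^2 .
\end{equation}
We compare mixing measures through the characteristic functions of their mixtures, using
$$
\Delta(\imath,\overline\imath):=\sup_{\xi\in\RR^d}e^{-|\xi|^2/2}\,|\Fa(\imath-\overline\imath)(\xi)| .
$$

Two operations preserve $\Pa_L$. The \emph{truncation} $\imath^{[R]}$ moves the mass of $\{|u|>R\}$ to the origin, so that $\Vert\imath-\imath^{[R]}\Vert_{\tv}\leq2Le^{-R}$. The $k$-th \emph{rounding} of $\imath$ is obtained from $\imath^{[k]}$ by rounding each coordinate towards zero to a multiple of $1/k$. Roundings have finite support and do not increase total variation distances. As $k\to\infty$ they converge to $\imath$ weakly, and hence for $\Delta$.

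\subsection{Preliminary estimates}

We use two known facts about entropic transport with a quadratic cost and marginals in $\Pa_L$; see \cite{ghosal}.
\begin{itemize}
\item[(S1)] $S_\lambda(\imath,\jmath)$ is the unique coupling whose density with respect to $\imath\otimes\jmath$ has the form $\exp(v'Au+f_1(u)+f_2(v))$, with $f_1,f_2$ real and measurable.
\item[(S2)] The map $(\imath,\jmath)\mapsto S_\lambda(\imath,\jmath)$ is continuous for weak convergence.
\end{itemize}

Let $\mu,\overline\mu$ be two mixture bridges. Their marginals show that they integrate $e^{|z|/2}$, with a uniform bound. Since $\Da_2(\mu,\overline\mu)^2\leq2\int|z|^2\,d|\mu-\overline\mu|$ by \cite[Theorem 6.15]{villani}, we have
\begin{equation}\label{w-tv}
\Da_2(\mu,\overline\mu)^2\leq2t^2\,\Vert\mu-\overline\mu\Vert_{\tv}+Ce^{-t/4},\qquad t\geq1 .
\end{equation}
Testing against a complex exponential gives
\begin{equation}\label{four-low}
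|\Fa(\mu-\overline\mu)(\zeta)|\leq\Vert\mu-\overline\mu\Vert_{\tv}\wedge\left(|\zeta|\,\Da_2(\mu,\overline\mu)\right).
\end{equation}
For a function $f$ on $\RR^m$, splitting the integral at $|z|=t$ and using Fourier inversion gives
\begin{equation}\label{l1}
\Vert f\Vert_{L^1}\leq Ct^m\,\Vert\Fa f\Vert_{L^1}+e^{-t/2}\int e^{|z|/2}|f(z)|\,dz .
\end{equation}

Our lower bounds use Le Cam's two-point argument \cite[Chapter 2]{tsybakov}. Call two pairs of mixing measures \emph{indistinguishable} if the two laws of the data are within distance $1$ for $\Vert\point\Vert_{\tv}$. These laws then have a common part of mass at least $1/2$. If $B_0,B_1$ are the two bridges, the triangle inequality yields
\begin{equation}\label{lecam}
\Ra_N(\Lambda)\geq\Vert B_0-B_1\Vert_{\tv}/8
\quad\mbox{and}\quad
\Ra_N^w(\Lambda)\geq\Da_2(B_0,B_1)^2/8 .
\end{equation}
Two pairs are indistinguishable if they share one mixture and the other two mixtures $p_0,p_1$ satisfy
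\begin{equation}\label{indist}
\sup|dp_1/dp_0-1|\leq(2N)^{-1/2}
\qquad\mbox{or}\qquad
\Vert p_1-p_0\Vert_{\tv}\leq1/(2N).
\end{equation}
Indeed, in the first case the chi-square divergence between the laws of the data is at most $e^{1/2}-1<1$. In the second case their distance is at most $1/2$.

All our upper bounds are attained by plugging in the minimum distance estimator of the next lemma, which is proved in Section~\ref{app:est}.

\begin{lem}\label{lem-est}
For $N\geq3$ there is a finitely supported estimator $\widehat\imath\in\Pa_L$, based on $N$ samples from $\imath*\nu_{0,I}$, such that
$\sup_{\imath\in\Pa_L}\EE\,\Delta(\widehat\imath,\imath)^2\leq C(\log N)^{d/2}/N$.
\end{lem}

\section{Stability of Sinkhorn Label Couplings}\label{sec:stab}

A small value of $\Delta$ controls only the low frequencies of a perturbation of $\imath$. We first write the response of the bridge as the integral of an influence function. We then bound the high frequencies of this function by extending it to complex labels.

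\subsection{Linearization}\label{sec:lin}

Let $\imath,\jmath\in\Pa_L$ have finite supports $U,V$, contained in the centred ball of radius $R\geq1$. By (S1) we have $\gamma:=S_\lambda(\imath,\jmath)=\imath\times J$, where
\begin{equation}\label{def-J}
J(u,v)=\frac{\omega(v)\,e^{v'Au}}{\sum_{\overline v\in V}\omega(\overline v)\,e^{\overline v'Au}}
\end{equation}
for some positive weights $\omega$. This formula defines a probability $J_u:=J(u,\point)$ on $V$ for every $u\in\RR^d$, and
\begin{equation}\label{harnack}
J(\overline u,v)\leq e^{2aR|u-\overline u|}\,J(u,v).
\end{equation}
The laws proportional to $\exp(v'Au+f_1(u)+f_2(v))$ on $U\times V$, with $f_1$ and $f_2$ taken modulo constants, form a minimal exponential family. Its mean parameter is the pair of marginals. Hence $\gamma$ is a smooth function of the positive probability vectors $(\imath,\jmath)$, and each derivative of $\log\gamma$ is \emph{additive}, that is, a function of $u$ plus a function of $v$.

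The description of the derivative by a projection, used below, is well known; see for instance \cite{har}. We also need a bound on this projection that grows subexponentially in $R$.

\begin{lem}\label{lem-lin}
Let $g:\RR^{2d}\to[-1,1]$. There is a function $\Psi$ on $V$ with $|\Psi|\leq CR^{2d}$ such that the derivative of $\imath\mapsto S_\lambda(\imath,\jmath)(g)$, in the direction of any signed measure $h$ on $U$ of mass zero, equals $h(\Phi)$, where
\begin{equation}\label{def-Phi}
\Phi(u):=\sum_{v\in V}J(u,v)\,(g(u,v)-\Psi(v)),\qquad u\in\RR^d .
\end{equation}
\end{lem}
\begin{proof}
Let $\Phi(u)+\Psi(v)$ be the orthogonal projection of $g$ on the additive functions in $L^2(\gamma)$, normalized by $\min\Psi=0$. The derivative $\dot\gamma$ has marginals $h$ and $0$, and $\dot\gamma/\gamma$ is additive. Therefore $\dot\gamma(g)=\dot\gamma(\Phi+\Psi)=h(\Phi)$. The residual $g-\Phi-\Psi$ is orthogonal to the functions of $u$, which gives (\ref{def-Phi}) on $U$.

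Let $0<s<\max\Psi$ and $E:=\{v:\Psi(v)>s\}$. Orthogonality of the residual to $1_E(v)$ reads
$$
\sum_{u\in U}\imath(u)\,\mathrm{Cov}_{J_u}\left(\Psi-g(u,\point),1_E\right)=0 .
$$
One of these covariances is thus nonpositive. We have
$\mathrm{Cov}_{J_u}(f,1_E)=J_u(E)J_u(E^c)\{J_u(f\,|\,E)-J_u(f\,|\,E^c)\}$,
and both $E$ and $E^c$ have positive mass. So for some $u\in U$,
$$
J_u(|\Psi-s|)\leq J_u(\Psi-s\,|\,E)+J_u(s-\Psi\,|\,E^c)\leq J_u(g(u,\point)\,|\,E)-J_u(g(u,\point)\,|\,E^c)\leq2 .
$$
Fix a $1/R$-net of the ball of radius $R$ with at most $CR^{2d}$ points. By (\ref{harnack}), some point $\overline u$ of this net satisfies $|J_{\overline u}(\Psi)-s|\leq2e^{2a}$. The interval $(0,\max\Psi)$ is therefore covered by $CR^{2d}$ intervals of length $4e^{2a}$.
\end{proof}

\begin{lem}\label{lem-tv}
For all $\imath,\overline\imath,\jmath,\overline\jmath\in\Pa_L$ and $R\geq1$ we have
$$
\Vert S_\lambda(\imath,\jmath)-S_\lambda(\overline\imath,\overline\jmath)\Vert_{\tv}
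\leq CR^{2d}\left(\Vert\imath-\overline\imath\Vert_{\tv}+\Vert\jmath-\overline\jmath\Vert_{\tv}+e^{-R}\right).
$$
\end{lem}
\begin{proof}
By rounding, (S2) and the weak lower semicontinuity of $\Vert\point\Vert_{\tv}$, we may assume that all supports are finite. Suppose first that they lie in the ball of radius $R$. Move one marginal at a time along a segment and integrate the derivative of Lemma~\ref{lem-lin}, using (S2) at the endpoints. This gives the bound without the term $e^{-R}$. In general, apply this case to the truncations at the radii $R+k$ and $R+k+1$, for $k\geq0$, to get
$$
\Vert S_\lambda(\imath,\jmath)-S_\lambda(\imath^{[R]},\jmath^{[R]})\Vert_{\tv}\leq C\sum_{k\geq0}(R+k+1)^{2d}e^{-R-k}\leq CR^{2d}e^{-R}.
$$
The same holds for $(\overline\imath,\overline\jmath)$, and the first case applies to the two truncated pairs.
\end{proof}

\subsection{Zero-free regions}

We keep the setting of Section~\ref{sec:lin} and fix $0<\theta<\theta_d$. For $u\in\RR^d$ define
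\begin{equation}\label{def-m}
m(u):=\log\sum_{v\in V}J(u,v)\,e^{|v|},\qquad
\rho(u):=m(u)+R^{7/8},\qquad
w(u):=\frac{\theta}{a\rho(u)} .
\end{equation}
The function $m$ measures the size of the target labels reached from $u$. It satisfies
\begin{equation}\label{m-int}
0\leq m\leq R\qquad\mbox{and}\qquad\imath(e^m)=\int e^{|v|}\jmath(dv)\leq L .
\end{equation}
The next lemma shows that the denominator in (\ref{def-J}) has no zeros near $u$ up to the height $w(u)$. As is usual for partition functions (see \cite{barvinok}), we confine most terms of the sum to a sector of angle less than $\pi$. The dimension enters here: on the line, monotonicity prevents a label from being sent far in two opposite directions.

\begin{lem}\label{lem-zero}
There is $c>0$ such that, for all large $R$ and all $u,x,y\in\RR^d$ with $|x-u|\leq R^{-1/4}$ and $|y|\leq w(u)$,
$$
\Big|\sum_{v\in V}J(x,v)\,e^{\ii v'Ay}\Big|\geq c .
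$$
\end{lem}
\begin{proof}
By (\ref{harnack}) and Markov's inequality,
$$
J_x(|v|>\rho(u))\leq\exp\left(2aR^{3/4}-R^{7/8}\right)=o(1).
$$
On the remaining atoms we have $|v'Ay|\leq\theta$. If $d\geq2$ then $\theta<\pi/2$, and the real part of the sum is at least $\cos\theta-o(1)$.

Let $d=1$. By (\ref{m-int}) there is a point $u_0$ with $e^{m(u_0)}\leq L$. The family $(J_x)$ has a monotone likelihood ratio, so it is stochastically increasing in $x$. Thus $J_x(v<-\sqrt R)\leq Le^{-\sqrt R}$ when $x\geq u_0$, and $J_x(v>\sqrt R)\leq Le^{-\sqrt R}$ when $x\leq u_0$. In both cases $J_x$ gives mass $1-o(1)$ to an interval of length $\rho(u)+\sqrt R\leq(1+R^{-3/8})\rho(u)$. On this interval the phase $avy$ stays within $(1+R^{-3/8})\theta/2$ of its value at the midpoint. The modulus of the sum is then at least $\cos(\theta/2)-o(1)$, and $\theta<\pi$.
\end{proof}

Since $w(u)$ varies with $u$, we separate the frequencies with a filter that is also localized in space. Set
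\begin{equation}\label{def-k}
T:=\frac{aR^2}{4\theta},\qquad w_0:=\frac{\theta}{2aR},\qquad
k(y):=(2\pi)^{-d}\,e^{-R^2|y|^2/2}\int_{|\xi|\leq T}e^{\ii\xi'y}\,d\xi .
\end{equation}
Note that $w_0\leq w(u)\leq(\theta/a)R^{-7/8}$ and $\int e^{|y|/2}|k(y)|\,dy\leq CT^d$. The following lemma is proved in Section~\ref{app:filter}.

\begin{lem}\label{lem-filter}
Fix $\epsilon>0$. The following estimates hold uniformly as $R\to\infty$.
\begin{enumerate}
\item[(i)] Let $u\in\RR^d$ and $w_0\leq w\leq(\theta/a)R^{-7/8}$. Suppose that $f$ is bounded by $1$ on the set
$$
\{x+\ii y:|y|\leq w_0\}\cup\{x+\ii y:|x-u|\leq R^{-1/4},~|y|\leq w\}
$$
and holomorphic in a neighbourhood of it. Then $|f(u)-k*f(u)|\leq e^{-wT+o(R)}$.
\item[(ii)] If $\imath,\overline\imath\in\Pa_L$ and $\Delta(\imath,\overline\imath)\leq2e^{-(1+\epsilon)T^2/2}$, then $\Vert k*(\imath-\overline\imath)\Vert_{L^1}\leq e^{-R}$ for large $R$.
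\end{enumerate}
\end{lem}

\subsection{A continuity theorem}

\begin{theo}\label{theo-cont}
For every $0<c<c_\star$ there is $\delta_0>0$ with the following property. If $0<\delta\leq\delta_0$ and $\imath,\overline\imath,\jmath,\overline\jmath\in\Pa_L$ satisfy $\Delta(\imath,\overline\imath)\vee\Delta(\jmath,\overline\jmath)\leq\delta$, then
$$
\Vert B_{S_\lambda}(\imath,\jmath)-B_{S_\lambda}(\overline\imath,\overline\jmath)\Vert_{\tv}\leq\exp\left\{-c\,(2\log(1/\delta))^{1/4}\right\}.
$$
\end{theo}
\begin{proof}
Fix $\theta<\theta_d$ and $\epsilon>0$ such that $2\sqrt{\theta/a}\,(1+\epsilon)^{-1/4}>c$. Define $T$ by $\delta=e^{-(1+\epsilon)T^2/2}$ and put $R:=2\sqrt{\theta T/a}$, in agreement with (\ref{def-k}). It suffices to prove the bound $e^{-R+o(R)}$.

\emph{Reductions.} By symmetry and the triangle inequality we may take $\jmath=\overline\jmath$. By rounding we may assume that the supports are finite and that $\Delta(\imath,\overline\imath)\leq2\delta$. By Lemma~\ref{lem-tv}, truncating the three measures at the radius $R$ changes the bridges by at most $CR^{2d}e^{-R}$. Put
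$$
h:=\imath^{[R]}-\overline\imath^{[R]}\qquad\mbox{and}\qquad\imath_t:=t\,\imath^{[R]}+(1-t)\,\overline\imath^{[R]},\qquad 0<t<1 .
$$
Let $\varphi:\RR^{2d}\to[-1,1]$ be measurable and $g:=\varphi*\nu_{0,\Sigma}$. The integrals of $\varphi$ under the two truncated bridges differ by $\int_0^1h(\Phi_t)\,dt$. Here $\Phi_t$ is the function (\ref{def-Phi}) for the pair $(\imath_t,\jmath^{[R]})$, and we index the other objects of that pair by $t$ as well.

\emph{Low frequencies.} Since $k$ is even, Lemma~\ref{lem-filter} (ii) gives
\begin{equation}\label{low}
|h(k*\Phi_t)|\leq CR^{2d}\,\Vert k*h\Vert_{L^1}\leq CR^{2d}\left(e^{-R}+4Le^{-R}\,\Vert k\Vert_{L^1}\right)\leq e^{-R+o(R)} .
\end{equation}

\emph{High frequencies.} The function $g$ is entire, with $|g(z)|\leq\exp(C|\mathrm{Im}\,z|^2)$. So $\Phi_t$ is a ratio of entire functions, and
$$
\Phi_t(x+\ii y)=\frac{\sum_vJ_t(x,v)\,e^{\ii v'Ay}\,(g(x+\ii y,v)-\Psi_t(v))}{\sum_vJ_t(x,v)\,e^{\ii v'Ay}} .
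$$
By Lemmas~\ref{lem-lin} and~\ref{lem-zero}, it is holomorphic near each set $\{|x-u|\leq R^{-1/4},\,|y|\leq w_t(u)\}$, and it is bounded there by $CR^{2d}$. These sets cover the tube $\{|y|\leq w_0\}$, so Lemma~\ref{lem-filter} (i) applies at every $u$. Moreover
$$
w_t(u)\,T=\frac{R^2}{4\rho_t(u)}\geq R-\rho_t(u)=R-m_t(u)-R^{7/8}.
$$
It follows that
\begin{equation}\label{high}
|h(\Phi_t-k*\Phi_t)|\leq e^{-R+o(R)}~|h|(e^{m_t}).
\end{equation}
Finally $|h|\leq\imath_t/(t(1-t))$, so (\ref{m-int}) yields
$$
|h|(e^{m_t})\leq(2e^R)\wedge\frac{L}{t(1-t)} .
$$
The integral of the right side over $(0,1)$ is $O(R)$. Integrating (\ref{low}) and (\ref{high}) in $t$, and taking the supremum over $\varphi$, completes the proof.
\end{proof}

\section{Finite-Sample Rates for Sinkhorn Labels}\label{sec:rates}

\subsection{Oscillating mixing measures}

As in the classical lower bounds for deconvolution \cite{fan}, we hide an oscillation under the Gaussian noise. Fix $s\geq1$, let $\phi_s$ be the density of $\nu_{0,s}$ on $\RR$, and from now on set
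\begin{equation}\label{def-T}
T:=\left((1+1/s)\log(8N)\right)^{1/2}.
\end{equation}
Consider the probability densities
$$
\mu_0:=\phi_s,\qquad\mu_\pm(x):=\phi_s(x)(1\pm\sin Tx),\qquad\mu_1(x):=\phi_s(x)\,\frac{1+\cos Tx}{1+e^{-sT^2/2}} .
$$

\begin{lem}\label{lem-osc}
\begin{enumerate}
\item[(i)] For $\mu\in\{\mu_+,\mu_-,\mu_1\}$ we have $|(\mu*\phi_1)/(\mu_0*\phi_1)-1|\leq(2N)^{-1/2}$.
\item[(ii)] Let $b\geq1$, $w:=\pi/(2b)$, and let $f$ be the constant $1$ or the sine function. Uniformly in $b$ and $T$,
$$
\int f(x)\tanh(bx)\,\phi_s(x)\,e^{\ii Tx}\,dx=\frac{2\pi\ii}{b}\,f(\ii w)\,\phi_s(\ii w)\,e^{-wT}+O(e^{-2wT}).
$$
\end{enumerate}
\end{lem}
\begin{proof}
A Gaussian integration gives
$$
\left((\phi_se^{\ii T\point})*\phi_1\right)(x)=\phi_{1+s}(x)\,\exp\left(\frac{\ii sTx}{1+s}-\frac{sT^2}{2(1+s)}\right).
$$
The last factor has modulus $(8N)^{-1/2}$, and $e^{-sT^2/2}\leq(8N)^{-1/2}$. This proves (i). For (ii), shift the contour to $\mathrm{Im}\,x=2w$. The only pole crossed is $\ii w$, where $\tanh(bx)$ has residue $1/b$. On the new line $|\tanh(bx)|\leq1$, and the integral of $|f\phi_s|$ is bounded.
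\end{proof}

The bound in (i) is preserved when the measures are placed on a line of $\RR^d$ and convolved with $\nu_{0,I}$. It is also preserved by mixing. Hence, by (\ref{indist}), replacing copies of $\mu_0$ by $\mu_\pm$ or $\mu_1$ inside one of the mixing measures produces an indistinguishable pair.

\subsection{The exact rate}

\begin{theo}\label{theo-main}
For every $d\geq1$, $L>1$ and $\lambda>0$ we have
$$
\lim_{N\to\infty}\frac{-\log\Ra_N(S_\lambda)}{(\log N)^{1/4}}=c_\star .
$$
If $d\geq2$, the same limit holds for $\Ra_N^w(S_\lambda)$. If $d=1$, the lower and upper limits for $\Ra_N^w(S_\lambda)$ lie in $[c_\star,2c_\star]$.
\end{theo}
\begin{proof}
\emph{Upper bounds.} Take $\widehat B:=B_{S_\lambda}(\widehat\imath,\widehat\jmath)$, with the estimators of Lemma~\ref{lem-est}. Fix $0<\epsilon<1$ and $0<c<c_\star$, and let $\delta:=N^{-(1-\epsilon)/2}$. By Markov's inequality and Theorem~\ref{theo-cont}, for large $N$,
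$$
\EE\,\Vert\widehat B-B_{S_\lambda}(\imath,\jmath)\Vert_{\tv}\leq\exp\left\{-c\,((1-\epsilon)\log N)^{1/4}\right\}+C(\log N)^{d/2}N^{-\epsilon}.
$$
Since $c$ and $\epsilon$ are arbitrary, this proves the upper bound on $\Ra_N$. The one on $\Ra_N^w$ follows from (\ref{w-tv}) with $t=\log N$.

\emph{Parameters for the lower bounds.} With $s$ fixed and $T$ as in (\ref{def-T}), set
$$
R:=\sqrt{\theta_dT/a},\qquad H:=R^{3/4},\qquad\varepsilon:=e^{-R-2H},\qquad b:=(d\wedge2)\,aR/2 .
$$
Then $w=\pi/(2b)$ satisfies $wT=R$, and
$$
2R=c_\star\left((1+1/s)\log(8N)\right)^{1/4}.
$$
As $s$ may be taken arbitrarily large, a lower bound $e^{-2R-o(R)}$ on a risk gives the constant $c_\star$. We call a quantity \emph{negligible} if it is $O(\exp(-c'R^{3/2}))$ for some $c'>0$. By (S1), any transition of the form (\ref{def-J}) satisfies $\imath\times J=S_\lambda(\imath,\imath J)$. So we may choose the transition first and then read off the target measure.

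\emph{Lower bound for $d\geq2$.} The target labels are $0$ and $v_\pm:=\pm Re_1+He_2$. Let $J$ be given by (\ref{def-J}) with $\omega(0)=1$ and $\omega(v_\pm)=\exp(-A_{22}H^2/2)$. Then $J(0,v_\pm)$ is negligible. Also, uniformly in $x\in\RR$ and for $l\in\{1,2\}$,
\begin{equation}\label{J-lines}
J(xe_1+lHe_2,\,v_\pm)=\frac{1\pm\tanh(bx)}{2}+\mbox{negligible},
\end{equation}
because at these points the three unnormalized weights are $1$ and $\exp(\pm bx+(l-1/2)A_{22}H^2)$. Write $\mu^{(l)}$ for the image of $\mu$ under $x\mapsto xe_1+lHe_2$, and put
$$
\imath_0:=(1-\varepsilon)\delta_0+\frac\varepsilon2\left(\mu_0^{(1)}+\mu_0^{(2)}\right),\qquad
\imath_1:=(1-\varepsilon)\delta_0+\frac\varepsilon2\left(\mu_-^{(1)}+\mu_+^{(2)}\right).
$$
Since $\mu_0$ is even and $\mu_-+\mu_+=2\mu_0$, both $\imath_0J$ and $\imath_1J$ give each of $v_\pm$ the mass $\varepsilon/2$, up to a negligible error. The integrals of $e^{|\point|}$ under these four measures tend to $1$, so the measures belong to $\Pa_L$ for large $N$.

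Let $\jmath:=\imath_0J$. The pairs $(\imath_0,\jmath)$ and $(\imath_1,\jmath)$ are indistinguishable; let $B_0$ and $B_1$ be their bridges. The first label coupling is $\imath_0\times J$. By Lemma~\ref{lem-tv}, applied with the radius $R^2$, the second is at a negligible total variation distance from $S_\lambda(\imath_1,\imath_1J)=\imath_1\times J$. Consider the sets of states
$$
E:=\{(x,y):x_2>3H/2,~y_1>R/2\}\subset E^+:=\{(x,y):x_2>3H/2-1,~y_1>R/2-1\}.
$$
The Gaussian noise has norm less than $H/2-1$, except with negligible probability. When it does, the state belongs to either set exactly when its labels satisfy $u_2=2H$ and $v=v_+$. By (\ref{J-lines}) and the imaginary part of Lemma~\ref{lem-osc} (ii) with $f=1$,
$$
B_1(E)-B_0(E^+)=\frac\varepsilon4\int\tanh(bx)\sin(Tx)\,\phi_s(x)\,dx+\mbox{negligible}=e^{-2R-o(R)}.
$$
The left side is at most $\Vert B_1-B_0\Vert_{\tv}$. It is also at most $\Da_2(B_0,B_1)^2$, since any coupling moves at least this much mass from $E$ to the complement of $E^+$, over a distance of at least $1$. Now apply (\ref{lecam}).

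\emph{Lower bound for $d=1$.} The target labels are $0$ and $R$, and
$$
J(u,R):=\frac{1+\tanh(b(u-H))}{2}.
$$
This transition has the form (\ref{def-J}), because $J(u,R)/J(u,0)=e^{aR(u-H)}$. For $l\in\{0,1\}$ put $\imath_l:=(1-\varepsilon)\delta_0+\varepsilon\mu_l(\point-H)$. Since $\mu_0$ and $\mu_1$ are even, we have $\imath_0J=\imath_1J=:\jmath$. The mass $\jmath(\{R\})$ is $\varepsilon/2$ up to a negligible error. For large $N$ we again obtain indistinguishable pairs in $\Pa_L$, now with the label couplings $\gamma_l=\imath_l\times J$. We have $\sum_vJ(u,v)e^{\ii\pi v/R}=-\tanh(b(u-H))$. At $\zeta:=(1,\pi/R)$, parity therefore gives
$$
|\Fa(\gamma_1-\gamma_0)(\zeta)|=\varepsilon\,\Big|\int\sin(x)\tanh(bx)\cos(Tx)\,\phi_s(x)\,dx\Big|+O(e^{-sT^2/2}).
$$
By Lemma~\ref{lem-osc} (ii) with $f=\sin$, this equals $e^{-2R-o(R)}$. Convolution with $\nu_{0,\Sigma}$ multiplies it by $e^{-\zeta'\Sigma\zeta/2}$, which is bounded below. By (\ref{four-low}) and (\ref{lecam}) we conclude that $\Ra_N\geq e^{-2R-o(R)}$ and $\Ra_N^w\geq e^{-4R-o(R)}$.
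\end{proof}

\begin{rmk}
In the lower bounds the two hypotheses share the target mixture, which has at most three components. The theorem is also unchanged if the supremum is restricted to finite mixtures with any number of components. Indeed, for each $N$ we may round the two hypotheses finely enough. The laws of the data converge in total variation, (\ref{indist}) keeps them at a distance strictly below $1$, the bridges converge weakly by (S2), and both losses are lower semicontinuous.
\end{rmk}

\subsection{Bounded labels}

Distant labels bring the poles of $J$ close to the real space, and this produces the power $1/4$. Poles at a fixed distance are already enough to exclude polynomial rates.

\begin{prop}\label{prop-bounded}
Fix $\ell>0$, and take the suprema in $\Ra_N(S_\lambda)$ and $\Ra_N^w(S_\lambda)$ over the mixing measures supported in $\{|u|\leq\ell\}$. For large $N$, both risks are at least $N^{-C/\log\log N}$.
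\end{prop}
\begin{proof}
Let $\jmath$ be uniform on $\{\pm\ell e_1\}$ and $n:=\lceil2\log N/\log\log N\rceil$. Let $\imath_\pm$ be the image of the density $(1\pm\cos2nt)/\pi$ on $[0,\pi]$ under $t\mapsto\ell\cos(t)\,e_1$. The moments of $\imath_+$ and $\imath_-$ agree up to the order $2n-1$. Expand the mixtures $p_\pm$ in Hermite polynomials, as in \cite{wuyang}. The Cauchy--Schwarz inequality gives
$$
\Vert p_+-p_-\Vert_{\tv}^2\leq\sum_{j\geq2n}\frac{4\ell^{2j}}{j!}=N^{-4+o(1)},
$$
so the two pairs are indistinguishable. The measures $\imath_\pm$ are even. Hence both label couplings $\gamma_\pm$ have the transition $J(u,\ell e_1)=(1+\tanh(a\ell u_1))/2$. At $\zeta:=(e_1,\pi e_1/(2\ell))$ we obtain
$$
|\Fa(\gamma_+-\gamma_-)(\zeta)|=\frac2\pi\,\Big|\int_0^\pi f(t)\,e^{2\ii nt}\,dt\Big|
\quad\mbox{with}\quad f(t):=\sin(\ell\cos t)\tanh(a\ell^2\cos t),
$$
since $f$ is even and $\pi$-periodic. The poles of $f$ above $[0,\pi]$ are the points $\pi/2+\ii y_j$ with $a\ell^2\sinh y_j=(j+1/2)\pi$ and $j\geq0$. They are simple and have nonzero residues. Shift the segment to a height between $y_0$ and $y_1$; the vertical sides cancel by periodicity. The modulus of the integral is then asymptotic to a positive multiple of $e^{-2ny_0}$. The result follows from (\ref{four-low}) and (\ref{lecam}).
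\end{proof}

\section{Polynomial Rates and the Riccati Exponent}\label{sec:ricc}

\subsection{Binomial label couplings}

To remove the poles, we pass the labels through a channel with finitely many outputs before coupling them. Fix $n\geq1$ and put $\ell:=n^{1/6}$. Given $u\in\RR^d$, draw independent binomial variables $M_1,\dots,M_d$, with $n$ trials and success probabilities $1/2+\sin(u_j/\ell)/4$. Let $W(u,\point)$ be the law of the vector with coordinates $4\ell(M_j/n-1/2)$. It is carried by a finite grid $Z$. Each function $W(\point,z)$ is a trigonometric polynomial bounded below by $4^{-nd}$. The $j$-th output has mean $\ell\sin(u_j/\ell)$ and variance at most $4\ell^2/n$, so
\begin{equation}\label{channel}
\sum_{z\in Z}W(u,z)\,|z-u|^2\leq n^{-2/3}\left(4d+|u|^6\right).
\end{equation}
Let $\Gamma:=S_\lambda(\imath W,\jmath W)$, which solves a finite Sinkhorn problem, and define
\begin{equation}\label{def-Sn}
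S_{\lambda,n}(\imath,\jmath)(d(u,v)):=\sum_{z,\overline z\in Z}\Gamma(z,\overline z)~\frac{\imath(du)\,W(u,z)}{(\imath W)(z)}~\frac{\jmath(dv)\,W(v,\overline z)}{(\jmath W)(\overline z)} .
\end{equation}
This is a coupling of $\imath$ and $\jmath$. Transferring a coupling in this way, and comparing the costs by data processing, is the shadow argument of Eckstein and Nutz \cite{eckstein}. What matters here is the choice of $W$, whose frequencies are bounded.

\begin{prop}\label{prop-close}
There is $C<\infty$ such that, for all $n\geq1$ and $\imath,\jmath\in\Pa_L$, the coupling $S_{\lambda,n}(\imath,\jmath)$ attains the minimum in (\ref{sink}) up to $Cn^{-1/3}$, and
$$
\lambda\,\Ha\left(S_{\lambda,n}(\imath,\jmath)\,|\,S_\lambda(\imath,\jmath)\right)\leq Cn^{-1/3}.
$$
\end{prop}
\begin{proof}
For a law $\gamma$ with marginals $\gamma^1,\gamma^2$, put $\mathcal{G}(\gamma):=-\int v'\chi u\,d\gamma+\lambda\Ha(\gamma\,|\,\gamma^1\otimes\gamma^2)$. By (\ref{cost}), this is the objective in (\ref{sink}), up to terms that depend only on the marginals. Apply $W$ independently to each coordinate of a coupling of $(\imath,\jmath)$. The entropy term does not increase. By (\ref{channel}), the moment bounds in $\Pa_L$ and the Cauchy--Schwarz inequality, the bilinear term changes by at most $Cn^{-1/3}$. The same two statements hold when the reversed channels in (\ref{def-Sn}) are applied to a coupling of $(\imath W,\jmath W)$. Using the optimality of $\Gamma$ in the middle step, we get
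$$
\mathcal{G}(S_{\lambda,n}(\imath,\jmath))\leq\mathcal{G}(\Gamma)+Cn^{-1/3}
\leq\mathcal{G}\left(S_\lambda(\imath,\jmath)(W\otimes W)\right)+Cn^{-1/3}
\leq\mathcal{G}(S_\lambda(\imath,\jmath))+2Cn^{-1/3}.
$$
On the convex set $\Ca(\imath,\jmath)$, the function $\mathcal{G}/\lambda$ is a relative entropy with respect to a fixed probability, plus a constant. Csisz\'ar's inequality for entropy minimizers \cite{csis} thus gives $\lambda\Ha(\gamma\,|\,S_\lambda(\imath,\jmath))\leq\mathcal{G}(\gamma)-\mathcal{G}(S_\lambda(\imath,\jmath))$ for every $\gamma$ in this set.
\end{proof}

\subsection{The optimal exponent}

By (\ref{schur}), a component bridge damps certain frequencies only as much as a Gaussian noise of variance $r_\star$ would. The data are observed under a noise of variance $1$. This ratio determines the best exponent, as it does in partial deconvolution \cite{kimsen}.

\begin{theo}\label{theo-ricc}
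\begin{enumerate}
\item[(i)] Every label rule $\Lambda$ satisfies $\Ra_N(\Lambda)\geq N^{-r_\star/2-o(1)}$, uniformly in $\Lambda$.
\item[(ii)] If $\Lambda=S_{\lambda,n}$ with fixed $\lambda>0$ and $n\geq1$, or if $\Lambda(\imath,\jmath)=\imath\otimes\jmath$, then $\Ra_N(\Lambda)=N^{-r_\star/2+o(1)}$.
\end{enumerate}
\end{theo}
\begin{proof}
(i) Take $\imath=\delta_0$, so that there is only one label coupling. Fix $s$, place $\mu_0$ and $\mu_+$ on the line $\RR e_1$, and set
$$
\jmath_0:=(1-\varepsilon)\delta_0+\varepsilon\mu_0\qquad\mbox{and}\qquad\jmath_1:=(1-\varepsilon)\delta_0+\varepsilon\mu_+ .
$$
For some $\varepsilon>0$ depending only on $(s,L)$, these measures lie in $\Pa_L$. The two pairs are indistinguishable. Let $\eta:=Te_1$ and $\zeta:=(-r\chi\eta,\eta)$. By (\ref{schur}) we have $\zeta'\Sigma\zeta=r_\star T^2$, so the two bridges satisfy
$$
|\Fa(B_1-B_0)(\zeta)|=\frac\varepsilon2\left(1-e^{-2sT^2}\right)e^{-r_\star T^2/2}\geq\frac\varepsilon4\,(8N)^{-r_\star(1+1/s)/2}.
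$$
Since $s$ is arbitrary, (\ref{four-low}) and (\ref{lecam}) prove (i).

(ii) Let $\gamma,\overline\gamma$ be the couplings (\ref{def-Sn}) of two pairs, let $B,\overline B$ be their bridges, and put $\delta:=\Delta(\imath,\overline\imath)\vee\Delta(\jmath,\overline\jmath)\leq2$. Constants may now depend on $n$. Multiplication by $W(\point,z)$ acts on Fourier transforms as a finite linear combination of translations. Hence
\begin{equation}\label{shift}
\left|\Fa\left(W(\point,z)(\imath-\overline\imath)\right)(\xi)\right|\leq C\delta\,e^{(|\xi|+C)^2/2},
\end{equation}
and likewise for $\jmath-\overline\jmath$. At $\xi=0$ this shows that $(\imath W,\jmath W)$ changes by at most $C\delta$. The coefficients $\Gamma(z,\overline z)/((\imath W)(z)(\jmath W)(\overline z))$ are smooth functions of these two vectors, as noted in Section~\ref{sec:lin}. They are thus bounded and Lipschitz on the compact convex set where all entries are at least $4^{-nd}$. Changing one factor at a time in (\ref{def-Sn}), we find that for any fixed $0<t<r_\star$,
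$$
|\Fa(\gamma-\overline\gamma)(\xi,\eta)|\leq2\wedge\left(C\delta\,e^{((|\xi|\vee|\eta|)+C)^2/2}\right)\leq C\delta^t\,e^{t((|\xi|\vee|\eta|)+C)^2/2}.
$$
The same bound holds for independent labels, which correspond to a channel with a single output. Multiplying by $e^{-\zeta'\Sigma\zeta/2}$ and using (\ref{schur}) gives $\Vert\Fa(B-\overline B)\Vert_{L^1}\leq C\delta^t$. By (\ref{l1}) with the radius $2\log N$,
$$
\Vert B-\overline B\Vert_{\tv}\leq C(\log N)^{2d}\,\delta^t+C/N .
$$
Take $(\overline\imath,\overline\jmath)=(\widehat\imath,\widehat\jmath)$. Lemma~\ref{lem-est} and Jensen's inequality give $\Ra_N(\Lambda)\leq N^{-t/2+o(1)}$. This holds for every $t<r_\star$, and (i) supplies the matching lower bound.
\end{proof}

\begin{rmk}\label{rmk-true}
The true Schr\"odinger bridge between $p$ and $q$ is $S_1(p,q)$, and $p,q\in\Pa_{L'}$ for some $L'$ depending on $(d,L)$. Let $\widehat p:=\widehat\imath*\nu_{0,I}$. For $0<t<1$ we have $|\Fa(\widehat p-p)(\xi)|\leq2\Delta(\widehat\imath,\imath)^te^{-(1-t)|\xi|^2/2}$. Hence (\ref{l1}) gives $\EE\Vert\widehat p-p\Vert_{\tv}\leq N^{-1/2+o(1)}$, and similarly for $q$. By Lemma~\ref{lem-tv} with $R=\log N$, the coupling $S_1(\widehat p,\widehat q)$ estimates the true bridge at this rate. Since $r_\star<1$, every mixture bridge has a strictly worse minimax rate.
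\end{rmk}

\begin{rmk}
For the rules in Theorem~\ref{theo-ricc} (ii), the estimates (\ref{w-tv}) and (\ref{four-low}) give $N^{-r_\star-o(1)}\leq\Ra_N^w\leq N^{-r_\star/2+o(1)}$. We have not determined this Wasserstein exponent, nor the Wasserstein constant in Theorem~\ref{theo-main} when $d=1$. All the results are asymptotic in $N$, with the dimension and the covariances fixed, and we make no claim about the computational cost of the estimator in Lemma~\ref{lem-est}.
\end{rmk}

\appendix

\section{Proofs of Technical Results}

\subsection{Proof of Lemma~\ref{lem-est}}\label{app:est}

Let $p_N$ be the empirical measure of the sample, and put $\Vert h\Vert_N:=\sup\{|\Fa h(\xi)|:|\xi|^2\leq\log N\}$. The moments of $p$ are bounded uniformly over $\Pa_L$. So each derivative of $\Fa(p_N-p)$ of order at most $d$ has second moment at most $C/N$, at every point. Cover the ball $\{|\xi|^2\leq\log N\}$ by $C(\log N)^{d/2}$ unit cubes, and apply the Sobolev embedding $H^d\subset L^\infty$ on each cube. This gives
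$$
\EE\,\Vert p_N-p\Vert_N^2\leq C(\log N)^{d/2}/N .
$$
Enumerate the finitely supported elements of $\Pa_L$ with rational atoms and weights. They are dense for $\Delta$: take a rounding, decrease its weights slightly to rational values, and move the excess to the origin. Let $\widehat\imath$ be the first element of the list for which $\Vert\widehat\imath*\nu_{0,I}-p_N\Vert_N$ is within $1/N$ of the infimum over the list. This choice is measurable, and
$$
\Vert\widehat\imath*\nu_{0,I}-p\Vert_N\leq2\Vert p_N-p\Vert_N+1/N .
$$
The frequencies with $|\xi|^2>\log N$ contribute at most $2N^{-1/2}$ to $\Delta(\widehat\imath,\imath)$, and the lemma follows.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem-filter}}\label{app:filter}

(i) Put $F(z):=f(u+z)\,e^{-R^2z'z/2}$. By Cauchy's estimates in the tube, $F$ is a Schwartz function on $\RR^d$. Fourier inversion and the evenness of $k$ give
\begin{equation}\label{inv}
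f(u)-k*f(u)=(2\pi)^{-d}\int_{|\xi|>T}\Fa F(\xi)\,d\xi .
\end{equation}
Fix $\xi\neq0$ and let $\ell:=R^{-1/4}/2$. In the integral defining $\Fa F(\xi)$, write $z=t\xi/|\xi|+z_\perp$, with $z_\perp$ real and orthogonal to $\xi$. Move $t$ to the line $\mathrm{Im}\,t=w_0$. When $|z_\perp|\leq\ell$, also replace the segment $|\mathrm{Re}\,t|\leq\ell$ of this line by the other three sides of the rectangle whose top side is at the height $w$. These deformations stay in the set where $|f|\leq1$, and on the resulting contours
$$
|F(z)|\leq e^{R^2w^2/2}\,e^{-R^2|\mathrm{Re}\,z|^2/2}.
$$
On the top sides we have $|e^{\ii\xi'z}|=e^{-w|\xi|}$. On all the other pieces we have $|e^{\ii\xi'z}|\leq e^{-w_0|\xi|}$ and $|\mathrm{Re}\,z|\geq\ell$. Since $R^2\ell^2/4=R^{3/2}/16$, it follows that
$$
|\Fa F(\xi)|\leq Ce^{R^2w^2/2}\left(e^{-w|\xi|}+e^{-R^{3/2}/16}\,e^{-w_0|\xi|}\right).
$$
Substituting in (\ref{inv}), we obtain
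$$
|f(u)-k*f(u)|\leq Ce^{R^2w^2/2}\left((T+1/w)^d\,e^{-wT}+w_0^{-d}\,e^{-R^{3/2}/16}\right).
$$
Here $R^2w^2=O(R^{1/4})$ and $wT=O(R^{9/8})$, while $T$, $1/w$ and $1/w_0$ are $O(R^2)$. The right side is therefore at most $e^{-wT+o(R)}$.

(ii) Let $h:=\imath-\overline\imath$, and let $G$ be a standard Gaussian vector. The transform $\Fa k$ is the convolution of $1_{\{|\xi|\leq T\}}$ with $\nu_{0,R^2I}$. Thus $0\leq\Fa k\leq1$, and
$$
\int_{|\xi|>T+R^{7/4}}\Fa k(\xi)\,d\xi\leq CT^d\,\mathrm{Prob}\left(|G|>R^{3/4}\right)\leq CT^d\,e^{-R^{3/2}/4}.
$$
We have $|\Fa h|\leq2$ everywhere. For $|\xi|\leq T+R^{7/4}=(1+o(1))T$, the hypothesis gives $|\Fa h(\xi)|\leq e^{-\epsilon T^2/4}$ when $R$ is large. Therefore $\Vert\Fa(k*h)\Vert_{L^1}\leq CT^de^{-R^{3/2}/4}$. Since $\int e^{|z|/2}|k*h|(z)\,dz\leq CT^d$, the claim follows from (\ref{l1}) with $t=R^2$.\hfill$\square$

\end{document}
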